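# Look at Many, Reward Few: The Minimax Cost of Multiple Policy Evaluation in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The PRISMA algorithm of Dragazis, Chen, and Pacchiano evaluates $K$ policies in a $d$-dimensional linear contextual bandit from $\widetilde{\mathcal O}((L^2S^2+\beta^2)\rho/\varepsilon^2)$ contexts and rewards, where $\rho\ge1$ bounds their design coefficient $\rho^\star$. We determine how far this guarantee can be improved. For $\delta\le1/K$ and a learner that may store contexts, the minimax number of rewards is, up to universal constants,

$$
\frac{\beta^2\rho\log(1/\delta)}{\varepsilon^2}+\min\left\{d,\ \frac{LS\sqrt{K\rho\log(1/\delta)}}{\varepsilon},\ \frac{L^2S^2\rho}{\varepsilon^2}\right\}.
$$

This rate is subject to a threshold in the context budget. With fewer than $L^2S^2\rho/(144\varepsilon^2)$ contexts, the bound on $\rho^\star$ is of no use, and $\rho$ must be replaced by $\min\{K,d\}$. We also identify a regime in which PRISMA is optimal, logarithm included, among learners that commit to a reward before seeing its context. Such learners can need $\Omega(K)$ times the optimal number of rewards.

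## 1 Introduction

A hospital comparing several treatment rules spends two resources. It screens patients, and it treats some of them and records their outcomes. Screening is cheaper, but patients are limited and each can be treated only once. Planning such a study requires knowing both costs and how one affects the other.

Dann et al. [8] and Chen et al. [6] showed how to share samples among target policies in tabular models. Dragazis, Chen, and Pacchiano [9] treated linear contextual bandits. Their algorithm, PRISMA, samples from a mixture of the targets, and its guarantee charges both resources the same amount. They leave open whether their coefficient $\rho^\star$ is necessary, when mixtures are optimal, and whether other sampling strategies do better. We ask:

> *Given only that $\rho^\star\le\rho$, which pairs of context and reward budgets suffice to evaluate every target policy?*

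We answer this with matching bounds (Theorem 1). The noise term $\beta^2\rho/\varepsilon^2$ is necessary. In the reward budget, the signal term $L^2S^2\rho/\varepsilon^2$ shrinks to the three-way minimum above. That term persists as the number of contexts needed before a small $\rho^\star$ helps at all. Mixtures are therefore optimal in context cost over a range of parameters, yet they can waste a factor $K$ in rewards (Corollary 1).

The main obstacle is that $\rho^\star$ can be small because of contexts that are almost never drawn. We construct hard instances whose feature means have norm $O(\varepsilon/S)$, so that one extra policy, informative only on rare contexts, lowers $\rho^\star$ to any prescribed $\rho\ge1$. The upper bounds use discrepancy rounding to decide which rewards to observe. Appendices A and B give an overview and discuss earlier work.

## 2 Problem Formulation

**Notation.** We use $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=v^\top Hv$, and $\preceq$ for the semidefinite order. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

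We use the reward model of [9]. Contexts are i.i.d. from an unknown law $\mathcal P$. The policies $\pi_1,\dots,\pi_K$ and the feature map $\phi(x,a)\in\mathbb R^d$ are known. Executing $a$ on $x$ returns $\langle\phi(x,a),\theta^\star\rangle+\eta$. The noise is drawn afresh from a mean-zero law that may depend on $(x,a)$. Put

$$
\bar\phi_k=\mathbb E_{\pi_k}\phi,\qquad \Sigma_k=\mathbb E_{\pi_k}\phi\phi^\top,\qquad V_k=\bar\phi_k^\top\theta^\star .
$$

**Assumption 1 (Bounds).** $\|\phi\|\le L$, $\|\theta^\star\|\le S$, and $|\eta|\le\beta$, for known $L,S,\beta$.

**Assumption 2 (Coverage).** Every $\Sigma_k$ is positive definite.

For a probability vector $\mu$, let $\Sigma_\mu=\sum_k\mu_k\Sigma_k$. The design coefficient is $\rho^\star=\min_\mu\max_k\bar\phi_k^\top\Sigma_\mu^{-1}\bar\phi_k$. It is at most $d$ by [9], and the uniform mixture shows that it is at most $K$.

**Assumption 3 (Design coefficient).** $\rho^\star\le\rho$ for a known $\rho$. Equivalently, some $\mu$ satisfies

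$$
\bar\phi_k\bar\phi_k^\top\preceq\rho\,\Sigma_\mu\qquad\text{for all }k.\tag{1}
$$

A learner with *budgets* $(N,M)$ draws at most $N$ contexts, may store them, and queries policies for free. It executes at most one action per draw and at most $M$ actions in total. Its actions are arbitrary and may depend on earlier rewards. It is *correct* on an instance if $\mathbb P(\max_k|\hat V_k-V_k|\le\varepsilon)\ge1-\delta$. The pair $(N,M)$ is *feasible* if some such learner is correct on all instances satisfying Assumptions 1–3.

A learner is *non-selective* if it decides whether a context will receive an action before seeing that context. This includes PRISMA, adaptively updated mixtures, and all context-dependent behavior policies.

Define

$$
A=\frac{LS}{\varepsilon},\qquad B=\frac{\beta}{\varepsilon},\qquad m=\min\{K,d\},\qquad t=\log\frac1\delta,\qquad \ell=\log\frac K\delta .
$$

Throughout, $K\ge2$, $1\le\rho\le m$, $A,B\ge100$, and $\delta\le10^{-3}$. We rescale so that $L=S=1$, which leaves $A$ and $B$ unchanged. Our rates are

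$$
\begin{aligned}
\mathsf M(r,u)&=rB^2u+\min\{d,\ A\sqrt{Kru},\ rA^2\},\\
\mathsf N_1(u)&=\rho(A^2+B^2)u,\\
\mathsf N_2(u)&=(A^2+mB^2)u+A\min\{\sqrt{md},\ m\sqrt u\}.
\end{aligned}
$$

## 3 Hard instances

We construct instances that satisfy Assumption 1 and (1). Appendix C.1 shows that coverage can be added at no cost.

Each instance has $J$ orthogonal coordinate blocks. Policy $\pi_i$, for $i\in[J]$, always plays action $i$. There may also be a *helper* policy $\pi_0$, which is one of the targets. Copies of $\pi_1$ bring the number of targets to $K$. Unspecified features and noises are zero, and leftover probability goes to a context with zero features.

**The noise family.** One *ordinary* context has probability $1/2$. There, action $i\in[J]$ has feature $6\varepsilon v_i$, where $v_i=e_i$, and its reward is supported on $\{\pm\beta/2\}$. The parameter lies in $\{0,e_1,\dots,e_J\}$. Thus $\bar\phi_i=3\varepsilon v_i$.

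**The search family.** Take positive integers $J,n,s$ with

$$
J\le K-1,\qquad Jn\le d,\qquad 4(s-1)\le n,\qquad s\le t/2,\qquad 12n\le A\sqrt s.\tag{2}
$$

There are $n$ ordinary contexts, each of probability $p=6\varepsilon/\sqrt s$. Their total probability is at most $1/2$. In $\mathbb R^n$, set

$$
v=\mathbf 1/\sqrt n,\qquad \Gamma=I-\big(1-\sqrt{s/n}\big)vv^\top .
$$

On context $j$, action $i$ has feature $\Gamma e_j$, placed in block $i$. We call this feature *site* $(i,j)$. Its norm is at most one, since $s\le n$.

The parameter is either zero or $\theta_{i,D}=\Gamma^{-1}\mathbf 1_D/(2\sqrt s)$, placed in block $i$, where $D\subseteq[n]$ has size $s$. The components of $\theta_{i,D}$ along and orthogonal to $v$ each have squared norm at most $1/4$. Under $\theta_{i,D}$, only the sites $(i,j)$ with $j\in D$ have nonzero reward, and $V_i=3\varepsilon$.

The purpose of $\Gamma$ is to shorten the feature means. Writing $v_i$ for the copy of $v$ in block $i$, we have $\bar\phi_i=6\varepsilon v_i$.

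**The rare helper.** Let $q=36/(\rho A^2)$ and suppose $Jq\le1/2$. Add $J$ *rare* contexts, each of probability $q$. The helper always plays action $0$, which has feature $v_i$ on the $i$th rare context. In both families $\bar\phi_i\bar\phi_i^\top\preceq\rho\Sigma_0$, and Jensen's inequality gives $\bar\phi_0\bar\phi_0^\top\preceq\Sigma_0$. Hence (1) holds.

**The abundant helper.** In the search family we may instead add one context of probability $1/2$, on which $Jn$ extra actions carry the site features. The helper chooses among them uniformly. Cauchy–Schwarz gives $\bar\phi_i\bar\phi_i^\top\preceq2Jn^2p^2\Sigma_0$, so (1) holds whenever

$$
72Jn^2\le\rho sA^2.\tag{3}
$$

**Lemma 1.** *Let a learner with budgets $(N,M)$ be correct on the noise family. Put $\omega=(1-q)^N$ if the rare helper is present, and $\omega=1$ if there is no helper. If $\omega\ge\sqrt\delta$, then*

$$
\min\{N,M\}\ge J\omega B^2t/576 .
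$$

**Lemma 2.** *Let a learner with budgets $(N,M)$ be correct on the search family. With the abundant helper, $M\ge Jn/8$. With the rare helper and $Nq\le1/4$,*

$$
M\ge Jn/8\qquad\text{and}\qquad N\ge JA\sqrt s/48 .
$$

The proofs are in Appendices C.2 and C.3.

## 4 Planning phase

We turn to upper bounds. A *plan* is a list of context–action pairs on distinct draws, with features $\phi_i$, together with coefficient vectors $c_1,\dots,c_K$. It is chosen without observing rewards. Executing it gives rewards $R_i$ and estimates $\sum_ic_{ki}R_i$. Their conditional means are $\psi_k^\top\theta^\star$, where $\psi_k=\sum_ic_{ki}\phi_i$.

Fix a sufficiently large universal constant $C_0$. A plan is *$(r,N)$-good* if it has at most $2N$ pairs and

$$
\|c_k\|^2\le C_0r/N,\qquad |\psi_k^\top\theta^\star-V_k|\le C_0\varepsilon\qquad\text{for all }k.\tag{4}
$$

Our first plan exploits Assumption 3.

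**Lemma 3.** *Let $N=\lceil\mathsf N_1(\ell)\rceil$. From $N$ contexts one can construct a plan that is $(\rho,N)$-good with probability at least $1-\delta/2$.*

The second plan ignores Assumption 3 and can use fewer contexts. Its policies compete for contexts, and we settle the competition by rounding.

**Lemma 4.** *Let a finite set be partitioned into groups, with a weight $y_e\in[0,1]$ and a vector $v_e$ for each element. Call a $0/1$ vector $z$ admissible if $\sum_{e\in g}z_e\le\lceil\sum_{e\in g}y_e\rceil$ for every group $g$. Put $\tau=1000$.*

*(a) Let $G_0\succ0$ and $G=G_0+\sum_ey_ev_ev_e^\top$. If $\|v_e\|_{G^{-1}}^2\le1/\tau$ whenever $y_e<1$, then some admissible $z$ satisfies $G_0+\sum_ez_ev_ev_e^\top\succeq G/2$.*

*(b) If $\|v_e\|\le\sigma$ whenever $y_e<1$, then some random admissible $z$ satisfies, for every vector $\lambda$,*

$$
\mathbb E\exp\Big\langle\lambda,\sum_e(z_e-y_e)v_e\Big\rangle\le\exp(27\sigma^2\|\lambda\|^2).
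$$

**Lemma 5.** *Let $N=\lceil\mathsf N_2(\ell)\rceil$. From $2N$ contexts one can construct a plan that is $(m,N)$-good with probability at least $1-\delta/2$.*

Appendix D proves these three lemmas.

## 5 Sampling phase

A good plan may request far more rewards than necessary. We thin it before executing anything.

**Lemma 6.** *Let $r\ge1$ and $N\ge rB^2\ell$. Given a plan with at most $2N$ pairs and $\max_k\|c_k\|^2\le C_0r/N$, one can select $O(\mathsf M(r,\ell))$ of its pairs and new coefficients $c_k'$, without observing rewards, so that with probability at least $1-\delta/2$,*

$$
\max_k\Big|\sum_ic'_{ki}R_i-\psi_k^\top\theta^\star\Big|\lesssim\varepsilon .
$$

The proof, in Appendix E, uses a different selection rule for each entry of the minimum in $\mathsf M$.

## 6 Algorithm and guarantees

**Algorithm 1.**

1. Construct the plan of Lemma 3 and set $r=\rho$, or construct the plan of Lemma 5 and set $r=m$.
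2. If no plan was found, or the coefficient bound in (4) fails, return zeros.
3. Thin the plan using Lemma 6.
4. Execute the selected pairs and return $\hat V_k=\sum_ic'_{ki}R_i$.

**Theorem 1.** *There is a universal constant $C$ for which the following hold.*

1. *Every feasible pair satisfies $\min\{N,M\}\gtrsim\mathsf M(\rho,t)$.*
2. *Every feasible pair with $N\le\rho A^2/144$ satisfies $M\gtrsim\mathsf M(m,t)$ and $N\gtrsim\mathsf N_2(t)$.*
3. *The pairs $\big(C\mathsf N_1(\ell),\,C\mathsf M(\rho,\ell)\big)$ and $\big(C\mathsf N_2(\ell),\,C\mathsf M(m,\ell)\big)$ are feasible.*

Let $M^\star(N)$ be the least feasible reward budget with $N$ contexts. If $\delta\le1/K$, then $\ell\le2t$, and so

$$
M^\star(N)\asymp
\begin{cases}
\mathsf M(m,t),& C\mathsf N_2(\ell)\le N\le\rho A^2/144,\\
\mathsf M(\rho,t),& N\ge C\mathsf N_1(\ell).
\end{cases}
$$

For every allowed $\delta$, each feasible pair dominates one of the two pairs in part 3, up to a factor $O(\ell)$. Thus, apart from one logarithm, there is no gradual trade-off between contexts and rewards.

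As an example, take $K=d$ large, $\rho=\sqrt K$, $\beta=LS/\sqrt K$, $\delta=1/K$, and $\varepsilon$ small. The optimal reward budget has order $A^2\log K$ below the threshold and $A^2\log K/\sqrt K$ once $N\ge C\mathsf N_1(\ell)$. PRISMA's guarantee has order $A^2\sqrt K\log K$.

**Corollary 1.** *Consider learners that are correct on all instances satisfying Assumptions 1–3.*

*(a) Whatever its context budget, a non-selective learner needs*

$$
M\gtrsim\rho B^2t+\min\{\rho A^2,\ m(A+B^2t)\}.
$$

*(b) Let $K=d\ge1000$, $\delta=1/K$, and $(\rho A^2/B^2)^2\le K\le\rho A^2/72$. Every learner needs*

$$
\Omega\left(\frac{(L^2S^2+\beta^2)\rho\log K}{\varepsilon^2}\right)
$$

*contexts, and every non-selective learner needs that many rewards. This matches the guarantee of [9] up to a universal constant.*

*(c) Let $K=d$, $\rho=1$, $\delta\le1/K$, $B^2\ge K$, and $A^2=KB^2t$. The optimal reward budget is $\Theta(B^2t)$, while non-selective learners need $\Omega(KB^2t)$.*

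Both results are proved in Appendix F.

## 7 Discussion

In the minimax sense, $\rho^\star$ governs the cost of reward noise, provided that about $\rho L^2S^2/\varepsilon^2$ contexts are available. In the regime of Corollary 1(b), no behavior policy improves on a mixture by more than a constant. Savings come from declining a context after seeing it.

Our upper bounds store contexts, use the value of $\rho$, and include exhaustive searches. We make no claim about streaming or computationally efficient implementations. The lower bounds apply to such implementations as well.

Two logarithmic gaps remain. One is the transition between $\rho A^2/144$ and order $\rho A^2\ell$ contexts. The other is the difference between $t$ and $\ell$ when $\delta$ is much larger than $1/K$.

## AI disclosure

This manuscript, including its proofs, was written by Claude, an AI model. It has not been independently refereed.

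# Appendix

## A Overview of our method

Each hard instance hides a signal in one of $J$ blocks. When the parameter is zero, the learner must rule out every block, so the costs of the blocks add. A rare context would settle its block with one reward, but it takes about $\rho A^2$ draws to appear. Until then, the helper lowers $\rho^\star$ without helping the learner.

The upper bounds first write each feature mean as an approximate combination of available features, with small coefficients. Thinning then preserves either a lower bound on the Gram matrix, at cost $d$ or $rA^2$, or the $K$ combinations themselves, at cost $A\sqrt{Kr\ell}$.

## B Related work

The closest work is [9], which introduced this problem and $\rho^\star$ and proved an upper bound. We reuse its linear importance weights and its ridge calculation. For tabular models, Chen et al. [6] compare their guarantee with a variance bound for unbiased estimators, and Russo and Pacchiano [17] prove an instance-specific lower bound as $\delta\to0$.

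With a fixed logging policy, Duan and Wang [10] prove lower bounds under linear structure. Wang et al. [19] show that signal size matters when no reward model is available. In our setting the model is exactly linear and the learner controls the data.

Camilleri et al. [5] characterize a trade-off between unlabeled and labeled samples for best-arm identification. Brunskill et al. [4] study active context selection for policy learning. Our problem differs in that the answer depends on the ratio $LS/\beta$ and on policies competing for the same contexts.

Hiding a random set of about $\log(1/\delta)$ sites is a device from Monte Carlo integration. See Kunsch and Rudolf [12, Lemma 2.2], who follow Bakhvalov. We add the shared contexts, the helpers, and the contraction $\Gamma$, which produce the dependence on $K\rho$ and the threshold.

We claim no novelty for the rounding tools. Lemma 4 combines [1] and [14] with binary-digit rounding [13] and iterated halving [15]. Related spectral subsampling results appear in [2, 7], and Harshaw et al. [11] use the Gram–Schmidt walk for experimental design. The determinant exchanges in Lemma 5 are classical in D-optimal design. Its generalization step is the stable compression argument of Bousquet et al. [3].

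## C Hard instances

We may assume that all $N$ contexts are generated in advance. We use two standard facts.

**Fact 1** (Bretagnolle–Huber; see [18, Chapter 2]). *For any event $E$, $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. In particular, if both probabilities are at most $\sqrt\delta$, then $\mathrm{KL}(P\|Q)\ge t/2-\log4\ge t/4$.*

**Fact 2.** *If $P$ is the law of a fair sign and $Q$ is that of a sign with mean $u$, where $|u|\le1/2$, then $\mathrm{KL}(P\|Q)=-\frac12\log(1-u^2)\le u^2$.*

### C.1 Adding coverage

Take an instance satisfying Assumption 1 and (1). Add $2d$ contexts, one for each vector $\pm e_j$, on which every action has that feature. Give them total probability $\gamma$, uniformly, and scale the other probabilities by $1-\gamma$.

For $\gamma>0$, coverage holds. The means become $(1-\gamma)\bar\phi_k$ and the second moments dominate $(1-\gamma)\Sigma_k$, so (1) persists. Values move by at most $\gamma$, and the law of the learner's transcript moves by at most $N\gamma$ in total variation.

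A learner that is correct under Assumptions 1–3 therefore has error above $\varepsilon+\gamma$ with probability at most $\delta+N\gamma$ on the unperturbed instance. Letting $\gamma\downarrow0$ shows that it is correct there.

### C.2 Proof of Lemma 1

Let $U_i$ be the event that the $i$th rare context is never drawn. It has probability $\omega$ under every parameter. Conditional on $U_i$, the learner errs with probability at most $\delta/\omega\le\sqrt\delta$.

Compare $\theta^\star=0$ with $\theta^\star=e_i$, for which $V_i$ is $0$ and $3\varepsilon$ respectively. On $U_i$, the reward laws differ only when action $i$ is executed on the ordinary context. Let $T_i$ count these executions. By Fact 2, each contributes divergence at most $(12/B)^2$.

Apply the chain rule and Fact 1 to the conditional transcript laws, with $E=\{|\hat V_i|\le\varepsilon\}$. This gives

$$
144B^{-2}\,\mathbb E_0[T_i\mid U_i]\ge t/4 .
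$$

Thus $\mathbb E_0T_i\ge\omega B^2t/576$. Sum over $i$ and use $\sum_iT_i\le\min\{N,M\}$. ∎

### C.3 Proof of Lemma 2

Let $T_i$ count executions of sites in block $i$. Define $U_i$ as above, taking it to be the whole sample space for the abundant helper. In either case $\mathbb P(U_i)\ge3/4$.

We claim that $\mathbb P_0(T_i>n/2)\ge1/4$. Otherwise the event

$$
E=U_i\cap\{T_i\le n/2\}\cap\{|\hat V_i|\le\varepsilon\}
$$

has probability at least $1/4$ under the zero parameter. Choose a uniform $s$-subset $D$ independently of this run. Given any run in $E$, the set $D$ avoids all executed sites of block $i$ with probability at least

$$
\prod_{j=0}^{s-1}\frac{n/2-j}{n-j}\ge3^{-s},
$$

because $s-1\le n/4$.

When that happens, the run under $\theta_{i,D}$ with the same contexts and internal randomness sees only zero rewards. It returns the same estimate, which is wrong because $V_i=3\varepsilon$. The error probability averaged over $D$ is therefore at least $3^{-s}/4\ge\delta^{0.55}/4>\delta$, a contradiction.

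Hence $\mathbb E_0\sum_iT_i\ge Jn/8$, which bounds $M$. With the rare helper, sites are available only on ordinary contexts, and each draw allows one execution. So $Nnp\ge Jn/8$, which is the stated bound on $N$. ∎

## D Planning phase

Call an event *likely* if it has probability at least $1-\delta/10$. Each proof below uses at most five likely events, with the union bound over policies absorbed into $\ell$.

For a batch of $N$ contexts, query every policy once per context. Let $\phi_i^k$ be the feature proposed by policy $k$ on context $i$, and put $\hat\phi_k=N^{-1}\sum_i\phi_i^k$.

**Fact 3** (Vector Bernstein inequality [16]). *Let $Y_i$ be i.i.d. Euclidean vectors with $\|Y_i\|\le\Lambda$ and $\mathbb E\|Y_i\|^2\le\sigma^2$. With probability at least $1-\zeta$,*

$$
\Big\|\frac1N\sum_iY_i-\mathbb EY_1\Big\|\lesssim\sigma\sqrt{\frac{\log(2/\zeta)}N}+\frac{\Lambda\log(2/\zeta)}N .
$$

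Both plans have $N\ge A^2\ell$, so it is likely that

$$
\max_k\|\hat\phi_k-\bar\phi_k\|\lesssim\varepsilon.\tag{5}
$$

**Fact 4** (Ridge coefficients). *Let $W=\sum_i\phi_i\phi_i^\top$ and $\kappa>0$. If $gg^\top\preceq Q(W+\kappa I)$, then $c_i=\phi_i^\top(W+\kappa I)^{-1}g$ satisfies $\|c\|^2\le Q$ and $\|g-\sum_ic_i\phi_i\|^2\le\kappa Q$.*

Indeed, the hypothesis says $g^\top(W+\kappa I)^{-1}g\le Q$. This quadratic form dominates $\|c\|^2$, and the residual equals $\kappa(W+\kappa I)^{-1}g$.

### D.1 Proof of Lemma 3

The learner searches over all choices of one proposal per context for coefficients satisfying

$$
\|c_k\|^2\le C_1\rho/N,\qquad\|\psi_k-\hat\phi_k\|\le C_1\varepsilon\qquad\text{for all }k,
$$

where $C_1$ is a large universal constant. By (5), it suffices to show that such a choice exists with high probability.

Take $\mu$ from (1), and choose the proposal on each context using an independent index drawn from $\mu$. Define $w_k(\phi)=\bar\phi_k^\top\Sigma_\mu^{-1}\phi$. Then $\mathbb E_\mu[w_k\phi]=\bar\phi_k$ and $\mathbb E_\mu w_k^2\le\rho$.

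Put $\Lambda=\sqrt{\rho N/\ell}$ and $\tilde w_k=w_k\mathbf 1\{|w_k|\le\Lambda\}$. The truncation bias is

$$
\|\mathbb E_\mu[\tilde w_k\phi]-\bar\phi_k\|\le\rho/\Lambda=\sqrt{\rho\ell/N}\le\varepsilon .
$$

Set $c_{ki}=\tilde w_k(\phi_i)/N$. Apply Fact 3 to $\tilde w_k\phi$ and to $\tilde w_k^2$, using $\mathbb E\tilde w_k^4\le\Lambda^2\rho$. On two likely events, for all $k$,

$$
\|\psi_k-\bar\phi_k\|\lesssim\sqrt{\rho\ell/N}+\Lambda\ell/N\lesssim\varepsilon,
\qquad
N\|c_k\|^2\lesssim\rho+\Lambda\sqrt{\rho\ell/N}+\Lambda^2\ell/N=3\rho .
$$

Together with (5), this proves existence. ∎

### D.2 Proof of Lemma 4

**Fact 5** ([14, Theorem 1.4]). *Let $\xi_i$ be independent, finitely supported random vectors with $\sum_i\mathbb E\xi_i\xi_i^\top=I$ and $\mathbb E\|\xi_i\|^2\le\alpha$. Some outcome satisfies $\sum_i\xi_i\xi_i^\top\preceq(1+\sqrt\alpha)^2I$.*

If only $\sum_i\mathbb E\xi_i\xi_i^\top\preceq I$, we can fill the deficit with short deterministic vectors. For $\alpha\le1$, some outcome then satisfies

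$$
\sum_i(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)\preceq3\sqrt\alpha\,I.\tag{6}
$$

**Fact 6** (Gram–Schmidt walk [1]). *For vectors $u_i$ of norm at most one, there are random signs $\chi_i$ such that $\mathbb E\exp\langle\lambda,\sum_i\chi_iu_i\rangle\le\exp(20\|\lambda\|^2)$ for all $\lambda$.*

First suppose the weights are dyadic. Add to each group a dummy element with vector zero, raising the group sum to its ceiling. We remove binary digits from least to most significant.

At step size $\nu=2^{-j}$, $j\ge1$, all weights are multiples of $\nu$. Each group contains an even number of odd multiples, since its sum is an integer. Pair these elements within groups. In each pair, add $\nu$ to one weight and subtract $\nu$ from the other. This preserves group sums, keeps weights in $[0,1]$, and leaves multiples of $2\nu$. Weights equal to one never change, and the final vector is admissible. It remains to choose the directions.

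*(a)* We need only $\|v_e\|^2_{G^{-1}}\le1/900$. Let $G'$ be the matrix defined by the current weights, and suppose inductively that $G'\succeq G/2$. For each pair, let $\xi=\sqrt{2\nu}\,G'^{-1/2}v_e$, where $e$ is a uniform member of the pair.

Paired weights are at least $\nu$, so $\sum\mathbb E\xi\xi^\top\preceq I$. Also $\|\xi\|^2\le4\nu/900$. Take an outcome satisfying (6), and decrease the weights of the members it chooses. The new matrix is

$$
G'-G'^{1/2}\sum(\xi\xi^\top-\mathbb E\xi\xi^\top)\,G'^{1/2}\succeq(1-\sqrt\nu/5)G'.
$$

Since $\sum_{j\ge1}2^{-j/2}/5<1/2$, the product of these factors stays above $1/2$. This closes the induction.

*(b)* Choose the directions by applying Fact 6 to the pair differences, which have norm at most $2\sigma$. Conditional on earlier steps, the increment has moment generating function at most $\exp(80\nu^2\sigma^2\|\lambda\|^2)$. Multiply over steps and use $\sum\nu^2\le1/3$.

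For general weights, approximate from below by dyadic weights, keeping ones fixed. Admissibility for the approximation implies admissibility for $y$, and the slack between $900$ and $1000$ preserves the hypothesis of (a). There are finitely many vectors $z$, so a subsequence of the choices, or of their distributions, converges. ∎

### D.3 Proof of Lemma 5

In each case we approximate $\hat\phi_k^\top\theta^\star$ and then use (5).

**Case 1: $d\le K$.** Here $N\ge Ad$. Choose one proposal $\phi_i$ per context to maximize the determinant of $H=\varepsilon^2I+\sum_i\phi_i\phi_i^\top$. Put $h_i=\|\phi_i\|_{H^{-1}}^2$ and $H_i=H-\phi_i\phi_i^\top$. Replacing $\phi_i$ by $\phi_i^k$ cannot increase the determinant, so

$$
\|\phi_i^k\|^2_{H^{-1}}\le\|\phi_i^k\|^2_{H_i^{-1}}\le\|\phi_i\|^2_{H_i^{-1}}=\frac{h_i}{1-h_i}.\tag{7}
$$

Since $\sum_ih_i\le d$, at most $2d$ indices have $h_i>1/2$. Let $g_k=N^{-1}\sum_{i:h_i\le1/2}\phi_i^k$. Then $\|g_k-\hat\phi_k\|\le2d/N\le2\varepsilon$. Convexity and (7) give $\|g_k\|^2_{H^{-1}}\le2d/N$. Apply Fact 4 with $\kappa=\varepsilon^2$.

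**Case 2: $d\ge K\ell$.** Here $N\ge AK\sqrt\ell$. Apply Lemma 4(b) to the elements $(i,k)$, grouped by context, with weights $1/K$ and vectors $e_k\otimes(\phi_i^k,1)$. Each context receives at most one action. Set $c_{ki}=Kz_{ik}/N$.

Chernoff bounds in the directions $e_k\otimes(\theta^\star,0)$ and $e_k\otimes(0,1)$ show that, on a likely event,

$$
|(\psi_k-\hat\phi_k)^\top\theta^\star|\lesssim K\sqrt\ell/N\le\varepsilon,\qquad\sum_iz_{ik}\lesssim N/K+\sqrt\ell\lesssim N/K .
$$

The second bound gives $\|c_k\|^2\lesssim K/N$.

**Case 3: $K<d<K\ell$.** Here $N\ge A\sqrt{Kd}$ and $N\ge KB^2\ell\ge8d$. We use two batches of size $N$. Call a context together with its $K$ proposals a *record*.

From the first batch, choose $2d$ records and one proposal from each to maximize $\det H$, where $H=\varepsilon^2I+\sum\phi\phi^\top$. Break ties by a fixed order on the choices. Say that $H$ *covers* a record if all its proposals satisfy $\|\phi\|_{H^{-1}}\le1$. Some chosen vector has $\|\phi\|^2_{H^{-1}}\le1/2$. Exchanging it as in (7) shows that $H$ covers every unchosen record of this batch.

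Next we bound the probability that a fresh record is uncovered. Split the first batch into $4d$ fixed parts, each of size at least $N/(8d)$. For a union $T$ of $2d$ parts, let $H_T$ be the matrix that the same rule produces from $T$ alone. It is independent of the records outside $T$, of which there are at least $N/4$. The probability that it covers all of them while leaving population mass above $u$ uncovered is at most $e^{-uN/4}$.

There are at most $2^{4d}$ choices of $T$. One contains all the chosen records, and for that choice $H_T=H$. It is therefore likely that the uncovered mass is $O((d+\ell)/N)$. By a Chernoff bound, on a further likely event the number $b$ of uncovered records in the second batch satisfies $b\lesssim d+\ell$.

Compute $\hat\phi_k$ from the second batch, and split it as $g_k+g_k'$ over covered and uncovered records. Apply Lemma 4(a), with weights $1/K$ and one group per context, separately to these two sets. Use $G_0=\tau H$ for the covered records and $G_0=\tau I$ for the others. Let $W$ be the Gram matrix of all proposals selected from both batches. For every $k$,

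$$
\tau(W+\varepsilon^2I)\succeq\frac1{2K}\sum_{i\text{ covered}}\phi_i^k(\phi_i^k)^\top,
\qquad
W+\tau I\succeq\frac1{2K}\sum_{i\text{ uncovered}}\phi_i^k(\phi_i^k)^\top .
$$

Cauchy–Schwarz now gives

$$
g_kg_k^\top\preceq\frac{2\tau K}N(W+\varepsilon^2I),\qquad g_k'g_k'^\top\preceq\frac{2Kb}{N^2}(W+\tau I).
$$

Apply Fact 4 twice and add the coefficient vectors. Since $b\le N$, we obtain $\|c_k\|^2\lesssim K/N$ and

$$
\|\psi_k-\hat\phi_k\|^2\lesssim\varepsilon^2+K(d+\ell)/N^2\lesssim\varepsilon^2 .
$$

The last step uses $N^2\ge A^2Kd$, $N\ge A^2\ell$, and $N\ge K$. ∎

## E Sampling phase

### Proof of Lemma 6

We construct new coefficients, with combinations $\psi_k'=\sum_ic'_{ki}\phi_i$, for which it is likely that

$$
\|c_k'\|^2\lesssim\frac1{B^2\ell},\qquad|(\psi_k'-\psi_k)^\top\theta^\star|\lesssim\varepsilon\qquad\text{for all }k.\tag{8}
$$

This suffices. Conditional on the selection, Hoeffding's inequality bounds every noise term by $O(\beta\|c_k'\|\sqrt\ell)=O(\varepsilon)$ on a likely event.

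Put $n=\mathsf M(r,\ell)$. If $n\ge N$, keep the whole plan. Otherwise, we obtain the first part of (8) by proving $\|c'_k\|^2\lesssim r/n$. All applications of Lemma 4 below use a single group. Write $W$ and $W'$ for the Gram matrices before and after thinning. By Cauchy–Schwarz,

$$
\psi_k\psi_k^\top\preceq(C_0r/N)\,W.\tag{9}
$$

We split according to which entry attains the minimum in $\mathsf M(r,\ell)$.

**The minimum is $rA^2$.** Apply Lemma 4(a) with $y_i=n/N$, $v_i=\phi_i$, and $G_0=\tau I$. It selects at most $\lceil2n\rceil$ pairs, and $W'+\tau I\succeq nW/(2N)$. By (9), Fact 4 applies to $\psi_k$ with $Q=2C_0r/n$ and $\kappa=\tau$. Since $r/n\le\varepsilon^2$, (8) follows.

**The minimum is $d$.** Put $h_i=\phi_i^\top(W+\varepsilon^2I)^{-1}\phi_i$, so that $\sum_ih_i\le d$. Apply Lemma 4(a) with

$$
y_i=\min\{1,\ n/N+\tau h_i\},\qquad v_i=\phi_i/\sqrt{y_i},\qquad G_0=\varepsilon^2I .
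$$

Its hypothesis holds because $h_i/y_i\le1/\tau$ when $y_i<1$. It selects at most $\lceil2n+\tau d\rceil=O(n)$ pairs. Since $y_i\ge n/N$, we get $W'+\varepsilon^2I\succeq nW/(2N)$. Apply (9) and Fact 4 with $Q=2C_0r/n$ and $\kappa=\varepsilon^2$.

**The minimum is $A\sqrt{Kr\ell}$.** Comparing this entry with $rA^2$ gives $K\ell\le rA^2$, and hence $n\ge K\ell$. Define

$$
\gamma_i=(c_{1i},\dots,c_{Ki}),\qquad\sigma=\frac{\sqrt{Kr}}n,\qquad y_i=\min\Big\{1,\ \frac nN+\frac{\|\gamma_i\|}\sigma\Big\},\qquad w_i=\frac{\gamma_i}{y_i}.
$$

Cauchy–Schwarz gives $\sum_i\|\gamma_i\|\le\sqrt{2C_0Kr}$, so $\sum_iy_i=O(n)$. Whenever $y_i<1$, we have $\|w_i\|\le\sigma$. For those indices, the vector

$$
v_i=\big(w_i\otimes\phi_i,\ (w_{ki}^2/\sigma)_{k\le K}\big)
$$

has norm at most $\sqrt2\,\sigma$, where $w_{ki}=c_{ki}/y_i$.

Apply Lemma 4(b), which selects $O(n)$ pairs, and set $c'_{ki}=z_iw_{ki}$. Use Chernoff bounds in the directions $(e_k\otimes\theta^\star,0)$ and $(0,e_k)$. On a likely event, for all $k$,

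$$
|(\psi_k'-\psi_k)^\top\theta^\star|\lesssim\sigma\sqrt\ell\le\varepsilon
$$

and

$$
\|c_k'\|^2=\sum_i\frac{c_{ki}^2}{y_i}+\sum_i(z_i-y_i)w_{ki}^2\lesssim\frac rn+\frac{Kr\sqrt\ell}{n^2}\lesssim\frac rn .
$$

This proves (8). ∎

## F Algorithm and guarantees

### F.1 Proof of Theorem 1

For the lower bounds, replace $M$ by $\min\{M,N\}$. By Appendix C.1, the learner is correct on every instance used below.

**Parameters for the search family.** For $r\in[1,m]$, put

$$
\Delta_r=\min\{d,\ A\sqrt{Krt},\ rA^2\}/2000 .
$$

If $\Delta_r<1$, this part of $\mathsf M(r,t)$ is dominated by $rB^2t$, and no search instance is needed. Otherwise choose

$$
J=\min\{K-1,\lfloor\Delta_r\rfloor\},\qquad n=\lfloor\Delta_r/J\rfloor,\qquad s=\lceil\min\{n,t\}/4\rceil.\tag{10}
$$

Then $\Delta_r/2\le Jn\le\Delta_r$, and the first four conditions in (2) hold. If $n\ge2$, then $J=K-1\ge K/2$, so

$$
\frac{Jn^2}s\le4\max\Big\{\Delta_r,\ \frac{2\Delta_r^2}{Kt}\Big\}\le\frac{rA^2}{500}.\tag{11}
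$$

As $J\ge r/2$, this gives $n^2/s\le A^2/250$, which implies the last condition in (2). If $n=1$, that condition and the bound $Jn^2/s\le rA^2/500$ are immediate.

**Part 1.** Use the noise family with $J=\lfloor\rho\rfloor$ and no helper. The uniform mixture of its $J$ policies satisfies (1). Lemma 1 gives $M\gtrsim\rho B^2t$.

Next use (10) with $r=\rho$ and the abundant helper. Condition (3) follows from (11), and Lemma 2 gives $M\gtrsim\Delta_\rho$. The two bounds together prove part 1.

**Part 2.** Now $Nq\le1/4$. Use the noise family with the rare helper and $J=\min\{K-1,d,\lfloor\rho A^2/72\rfloor\}$. Since $\omega\ge3/4$, Lemma 1 yields

$$
N\ge M\ge JB^2t/768>J .
$$

But $N\le\lfloor\rho A^2/72\rfloor$, so $J$ must equal $J_0:=\min\{K-1,d\}\ge m/2$. We conclude that $J_0q\le1/2$ and $N\ge M\gtrsim mB^2t$.

Use (10) with $r=m$ and the rare helper, which is allowed because this choice has at most $J_0$ blocks. Lemma 2 gives $M\gtrsim\Delta_m$. Hence $M\gtrsim\mathsf M(m,t)$.

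For the context bound, use the search family with the rare helper and

$$
J=J_0,\qquad n=\lfloor\min\{d/J_0,\ t,\ A^2/576\}\rfloor,\qquad s=\lceil n/4\rceil .
$$

These parameters satisfy (2). With $X=A\min\{\sqrt{md},m\sqrt t\}$, Lemma 2 gives $N\gtrsim\min\{X,mA^2\}$. If $X>mA^2$, then $A<\sqrt t$, and so $X\le mt\lesssim N$. In either case $N\gtrsim X$.

Finally, let all policies coincide. Take two contexts on which the features are $e_1$ and $-e_1$, with $\theta^\star=e_1$ and no noise. Condition (1) holds by Jensen's inequality. Giving the first context probability $1/2$ or $(1+3\varepsilon)/2$ produces value $0$ or $3\varepsilon$. Facts 1 and 2 give $9\varepsilon^2N\ge t/4$. The three context bounds together give $N\gtrsim\mathsf N_2(t)$.

**Part 3.** Combine Lemma 6 with Lemma 3 or Lemma 5. Algorithm 1 then has error $O(\varepsilon)$ with probability at least $1-\delta$, and its second step makes the budgets deterministic. Running it at a sufficiently small constant multiple of $\varepsilon$ changes the budgets only by universal factors. ∎

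### F.2 Proof of Corollary 1

Within each noise or search family, the context law is fixed. A non-selective learner can therefore generate internally all contexts on which it will not act. On that family it becomes a learner with $N=M$, so Lemmas 1 and 2 apply with this value of $N$.

*(a)* Part 1 of the theorem gives $M\gtrsim\rho B^2t$. If $M\le\rho A^2/144$, the proof of part 2, omitting its final two-context example, gives $M\gtrsim mB^2t+X\ge m(B^2t+A)$.

*(b)* Use the noise family with the rare helper and $J=K-1$. If $\omega<\sqrt\delta$, then $e^{-2qN}\le\omega<e^{-t/2}$, so $N>\rho A^2t/144$. Otherwise Lemma 1 gives

$$
N\ge\frac{(K-1)B^2t}{576\sqrt K}\ge\frac{\rho A^2t}{1152}.
$$

Combine this with $\min\{N,M\}\gtrsim\rho B^2t$ and $t=\log K$. For a non-selective learner, take $N=M$.

The guarantee of [9] is $O\big(\rho(A^2+B^2)\log(Kd\log(d+4)/\delta)\big)$, which has the same order here. Stopping PRISMA when it exceeds this amount makes its budget deterministic.

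*(c)* Part (a) gives $M\gtrsim KB^2t$ for non-selective learners. Since $d\le B^2$ and $\ell\le2t$, parts 1 and 3 of Theorem 1 show that the optimal reward budget is $\Theta(B^2t)$. ∎
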